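# Oracle Error Rate Bounds and Close-Call Weighted Majority Voting for Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp guarantees for aggregating crowdsourced labels rest on the Dawid–Skene model or on its close relatives. We allow every worker to have a different accuracy on every item, anywhere between chance and a constant below one, and we impose no other structure on the accuracies. Let OPT be the error rate of the best weighted majority vote, chosen with knowledge of all the accuracies. For $M$ workers and $N$ items, we give a nearly linear time algorithm that sees no true label and has mean error rate at most $\mathrm{OPT}^{1-o(1)}+\tilde O(M/N)$. It thus attains the exact error exponent of the best weighted vote, for multi-class labels and for sparse random assignments. With unlimited computation, the first term improves to $O(\mathrm{OPT}\ln(1/\mathrm{OPT}))$. The term $M/N$ is necessary up to logarithms. We also show that iterative weighted majority voting has no such guarantee, however long it is run.

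## 1 Introduction

In crowdsourcing, each item is labeled by several unreliable workers, and their answers must be combined without ground truth. Majority voting ignores the differences between workers. Weighted majority voting can do much better, but the weights have to be learned from the noisy answers themselves.

The usual approach goes through the model of Dawid and Skene (1979), in which a worker behaves alike on all items of a class. Karger et al. (2011) analyzed a message passing algorithm under this model. Li and Yu (2014) bounded the error rate of a general family of rules and minimized their bound over the weights. This led them to iterative weighted majority voting (IWMV), whose first step they analyzed. Zhang et al. (2014) and Lu and Zhou (2016) gave guarantees for EM and for Lloyd's algorithm. Gao et al. (2016) found the exact error exponent and showed that plug-in rules attain it.

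Real workers are good at some items and poor at others. Gao and Zhou (2013) gave an example with two types of items in which the Dawid–Skene estimator has polynomial error while majority voting has exponentially small error. Li and Yu (2014) observed in experiments that IWMV tolerates such data better than EM, and they left the analysis of its final prediction open. Later work replaced the model by other structural assumptions. These include a rank-one accuracy matrix (Khetan and Oh, 2016), consistent orderings of workers and items (Shah et al., 2021), and two well-populated item types (Mandal et al., 2023).

We ask whether any such structure is needed. Can one do as well as the best weighted majority vote with neither true labels nor a model that ties the items together? Our contributions are the following.

1. For item-dependent accuracies, a nearly linear time algorithm attains the exact error exponent of the best weighted majority vote, up to an additive $\tilde O(M/N)$ (Theorem 1). The benchmark is the actual error rate of the best weights, not an upper bound on it, and no margin is assumed.
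2. If computation is free, the multiplicative loss is a single logarithm (Theorem 2). The method also applies to nonlinear rules (Theorem 7).
3. The additive term is optimal up to logarithms (Theorem 3).
4. The final prediction of IWMV can have error of order $M^{-1/2}$ when majority voting has exponentially small error (Proposition 5).

We know of no earlier result that attains the exact exponent without structural assumptions on the accuracy matrix. Estimating the accuracies and plugging them in is not possible here, since there is one unknown parameter for each possible answer.

## 2 Background and formulation

There are $M$ workers, $N$ items and $L\ge2$ classes. Item $j$ has a fixed unknown label $y_j\in[L]$. Worker $i$ reports $Z_{ij}\in[L]$, and $Z_{ij}=0$ denotes a missing label. Let $T_j=\{i:Z_{ij}\ne0\}$.

We write $\|u\|$ for the Euclidean norm, $u_T$ for $u$ with its coordinates outside $T$ set to zero, and $u(T)=\sum_{i\in T}u_i$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Constants $c,C>0$ may change from line to line. They depend only on $L$ and, where Condition (A) below is assumed, on $\alpha$.

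### 2.1 Worker models

**Item-dependent model.** Worker $i$ labels item $j$ with probability $q_{ij}$. The label is correct with probability $w_{ij}\ge1/L$, and is otherwise uniform over the wrong classes. All entries of $Z$ are independent.

The homogeneous Dawid–Skene model is the case $w_{ij}=w_i$. For $L=2$, the model contains every independent crowd that is never worse than chance. Theorems 1 and 2 use one more condition.

**Condition (A).** For some $q,\alpha\in(0,1]$ and all $i,j$, we have $q_{ij}\le q$ and $q_{ij}(1-w_{ij})\ge\alpha q$.

So the assignment probabilities are comparable and nobody is infallible. The value $q$ may be arbitrarily small. The algorithms know neither $q$ nor $\alpha$.

**Knower–guesser model.** Arbitrary sets $K_j\subseteq T_j\subseteq[M]$ are fixed. Workers in $K_j$ report $y_j$, and workers in $T_j\setminus K_j$ guess independently and uniformly from $[L]$.

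This is an item-by-item version of the spammer–hammer model of Karger et al. (2011). The item-dependent model is a mixture of such models, in which an assigned worker belongs to $K_j$ with probability $(Lw_{ij}-1)/(L-1)$.

### 2.2 Aggregation rules

Weighted majority voting (WMV) with weights $u\in\mathbb R^M$ predicts a class $k$ maximizing $\sum_iu_i\mathbf 1\{Z_{ij}=k\}$. Ties are broken uniformly at random. The gap between the true class and a class $l\ne y_j$ is
$$U_{jl}(u)=\sum_iu_i\big(\mathbf 1\{Z_{ij}=y_j\}-\mathbf 1\{Z_{ij}=l\}\big).$$

### 2.3 Performance metric

The error rate of predictions $\hat y$ is $\mathrm{ER}=\frac1N\sum_j\mathbf 1\{\hat y_j\ne y_j\}$. Our benchmark is
$$\mathrm{OPT}=\min_{u\in\mathbb R^M}\mathbb E\,[\text{error rate of WMV with weights }u].$$

Section 3 states the main bounds, and Section 4 applies them to standard scenarios. Section 5 describes the algorithms. The longer proofs are in the appendices.

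## 3 Error rate bounds

The first result concerns *close-call weighted majority voting* (CWMV), which is defined in Section 5.1.

**Theorem 1 (Exact exponent in nearly linear time).** *Under the item-dependent model with Condition (A), CWMV satisfies*
$$\mathbb E[\mathrm{ER}]\le \mathrm{OPT}\cdot\exp\!\Big(C\ln^{3/4}\frac e{\mathrm{OPT}}\Big)+\frac{CM\ln^4(eN)}N .$$
*The same holds with OPT replaced by any $\omega\in[\mathrm{OPT},1]$. CWMV uses $O\big((M+NL^2+\sum_j|T_j|)\ln(eN)\big)$ arithmetic operations.*

**Remark.** The first term is $\mathrm{OPT}^{1-o(1)}$ as $\mathrm{OPT}\to0$, uniformly in $M$, $N$, $q$ and the accuracies. Majority voting need not be accurate. Almost all workers may be spammers, and some items may be pure noise.

**Theorem 2 (Logarithmic loss).** *Under the same assumptions, the exhaustive search of Section 5.2 satisfies*
$$\mathbb E[\mathrm{ER}]\le C\,\mathrm{OPT}\,\ln\frac e{\mathrm{OPT}}+\frac{CM\ln^2(eN)}N .$$

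The additive terms cannot be removed.

**Theorem 3 (Lower bound).** *Let $L=2$, $q_{ij}=1$, $N\ge3$ and $M\ge12800\ln^2N$. For every estimator there are labels $y$ and accuracies $w_{ij}\in[1/2,3/4]$ such that*
$$\mathrm{OPT}\le N^{-2}\qquad\text{and}\qquad\mathbb E[\mathrm{ER}]\ge c\Big(1\wedge\frac M{N\ln^2N}\Big).$$

**Remark.** Three simple binary examples explain the assumptions.

1. Without some condition such as $w_{ij}\ge1/2$, the pairs $(y,w)$ and $(-y,1-w)$ cannot be distinguished.
2. Suppose one unknown worker is perfect and all others guess. Then $\mathrm{OPT}=0$, but for uniform labels the data are pure noise. So some condition such as (A) is needed.
3. The benchmark cannot be enlarged to hyperplane rules with a shift. If everybody guesses and all true labels are equal, a constant rule is perfect, but the data do not reveal which one.

## 4 Applying the bounds to typical scenarios

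### 4.1 Majority voting, the oracle MAP rule and the bound-optimal rule

**Corollary 4.** *Under the assumptions of Theorem 1, its bound holds with each of the following values of $\omega$, capped at one.*

1. *The mean error rate of majority voting.*
2. *If $w_{ij}=w_i$, the mean error rate of the oracle MAP rule with uniform prior. If also $L=2$ and $q_{ij}=1$, one may take $\omega=\prod_i2\sqrt{w_i(1-w_i)}$.*
3. *For any nonzero $u\ge0$,*
$$\omega=\frac{L-1}N\sum_je^{-t_j^2/2},\qquad t_j=\frac{\sum_iq_{ij}u_i(Lw_{ij}-1)}{(L-1)\|u\|}.$$

*Proof.* Each value bounds the error rate of some WMV. In (2), the oracle MAP rule is WMV with weights $\ln\frac{(L-1)w_i}{1-w_i}$ (Li and Yu, 2014), and the product is its Chernoff bound. In (3), apply Hoeffding's inequality to each $U_{jl}(u)$. ∎

**Remark.** The product in (2) has the minimax exponent of Gao et al. (2016). So one algorithm has the optimal exponent when the homogeneous Dawid–Skene model holds, and at least the exponent of majority voting when it fails. Both statements hold down to the level $\tilde O(M/N)$; model-based methods can go below that level when their model is correct. Part (3) is the item-by-item form of the bound of Li and Yu (2014).

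### 4.2 The final prediction of IWMV

IWMV starts from majority voting. It then repeatedly votes with weights $L\hat w_i-1$, where $\hat w_i$ is the agreement of worker $i$ with the current predictions. The following example adapts the two-type construction of Gao and Zhou (2013).

**Proposition 5.** *Let $L=2$ and $q_{ij}=1$. Let $M$ be even and sufficiently large, and let $M^3\le N\le e^{M/100}$. There are accuracies $w_{ij}\in\{1/2,3/4\}$ for which majority voting has mean error rate at most $e^{-M/32}$, while IWMV has mean error rate at least $c/\sqrt M$ after any positive number of weight updates.*

On these instances CWMV has error $\tilde O(M/N)$. IWMV fails because it rewards agreement on items that are already decided.

## 5 Close-call weighted majority voting method

### 5.1 The algorithm and its performance guarantee

Mistakes cannot be observed, but nearly tied votes can. CWMV learns from these close calls and tries to make them rare. Put
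$$\phi(s)=e^{-s^2/2},\qquad h(s)=s\phi(s),\qquad m=1\vee\max_j|T_j|.$$
Let $c_0\le1/2$ be the absolute constant of Lemma 8. For $\gamma\ge8$, set
$$\beta=c_0/\sqrt\gamma,\qquad\tau=\beta/\sqrt m,\qquad\eta=\tau^2/(2L).$$

**Algorithm 1 (one pass at level $\gamma$).** Initialize $v_i=\tau$ for all $i$. For $j=1,\dots,N$:

1. Compute $S_k=\sum_iv_i\mathbf 1\{Z_{ij}=k\}$ and predict $\hat y_j\in\arg\max_kS_k$.
2. If $\|v_{T_j}\|^2>\gamma$, set $\Delta=-v_{T_j}$ and $Y_j=1$.
3. Otherwise draw independent $\zeta_k\sim N(0,1/2)$ and put $\tilde S_k=S_k+\zeta_k$. Let $A_{kl}$ be the indicator that $(\tilde S_k+\tilde S_l)/2\ge\tilde S_{k'}$ for all $k'\notin\{k,l\}$. Set
$$Y_j=\sum_{k<l}A_{kl}\,\phi(S_k-S_l),\qquad \Delta_i=\sum_{l\ne k}A_{kl}\,h(S_k-S_l)\ \text{ when }Z_{ij}=k,$$
and $\Delta_i=0$ for $i\notin T_j$.
4. Replace each $v_i$ by $v_i+\eta\Delta_i$, clipped to $[\tau,\beta]$.

**CWMV** makes one pass for each integer value of $\gamma^2$ in $[64,\,65+4\ln N]$. It returns the predictions of the pass with the smallest $\sqrt\gamma\sum_jY_j$.

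For labels in $\{\pm1\}$, step 3 is simply $\Delta=h(v\cdot Z_j)Z_j$. The operation count in Theorem 1 holds because $\Delta_i$ in step 3 depends only on $Z_{ij}$, and each $A_{kl}$ can be read off in constant time once the three largest scores are known.

**Theorem 6 (Guarantee for one pass).** *Consider any knower–guesser model and any $\gamma\ge8$.*

1. *For every $j$, $\ \mathbb P(\hat y_j\ne y_j\mid\text{past})\le2L\sqrt\gamma\;\mathbb E[Y_j\mid\text{past}]$.*
2. *For every $u\in[0,\beta]^M$,*
$$\mathbb E\sum_jY_j\le C\gamma^3\Big[\sum_j\lambda_j(u)+(M+m\|u\|^2)\ln(em)\Big],$$
*where*
$$\lambda_j(u)=\phi(\gamma)+\sum_{l\ne y_j}\mathbb P\big(U_{jl}(u)\le5L\gamma\big)+\|u_{T_j}\|^2\,\mathbf 1\{\|u_{T_j}\|^2>\gamma/4\}.$$

**Remarks.**

1. The bound contains the true tail probabilities of the comparator $u$. This preserves the exact exponent, which a Hoeffding bound would lose.
2. The following picture motivates the proof. If the gap were Gaussian with mean $v\cdot b$ and fixed variance, close calls would have frequency proportional to $e^{-c(v\cdot b)^2}$. This is not convex in $v$. For $b\ge0$, however, it is convex in the squared weights $v_i^2$. Discrete votes are not Gaussian in the tails, so the proof combines the geometry of $v$ with that of the squared weights.
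3. Preferring decisive votes is a form of low-density separation (Ben-David et al., 2009), and it also appears in the windowing step of Shah et al. (2021). Self-training has been analyzed for log-concave and related mixtures from a sufficiently accurate start (Chen et al., 2020; Frei et al., 2022). Near a tie, our update resembles the rule of Oja (1982). Our potential combines the two standard potentials of online learning (Kivinen and Warmuth, 1997), with the entropic one in squared coordinates as in Amid and Warmuth (2020).

### 5.2 Exhaustive search over monotone rules

A *monotone rule* gives class $k$ the score $\Psi_{T_j}(\{i:Z_{ij}=k\})$, where each $\Psi_T$ is a nondecreasing set function. It outputs the class of largest score if that class is unique. Otherwise it outputs $\bot$, which counts as an error. WMV with nonnegative weights is monotone. So is the uniform-prior MAP rule for any mixture of item types whose accuracies are at least $1/L$.

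Obtain $Z^\delta$ from $Z$ by replacing each observed label, independently with probability $\delta$, by a uniform label. Let $R(f)$ and $R_\delta(f)$ be the mean error rates of a rule $f$ on $Z$ and on $Z^\delta$. Define the observable self-disagreement
$$D_j(f,\delta)=\mathbf 1\{f(Z_j)=\bot\ \text{ or }\ f(Z_j)\ne f(Z_j^\delta)\}.$$
Given a finite class $\mathcal F$ of monotone rules, put $\Lambda=\ln(e|\mathcal F|N^2)$. Choose $(\hat f,\hat n)\in\mathcal F\times[N]$ to minimize $n\big(\sum_jD_j(f,1/n)+\Lambda\big)$, and predict $\hat f(Z_j)$.

**Theorem 7.** *In either model of Section 2.1, for every $f\in\mathcal F$ and every integer $n\ge1$,*
$$\mathbb E[\mathrm{ER}]\le26\,n\big(R(f)+R_{1/n}(f)+\Lambda/N\big).$$

Theorem 2 uses the class of weighted votes with weights in $\{0,1,\dots,M\}^M$.

## 6 Conclusions

The exact error exponent of the best weighted majority vote can be attained without ground truth and without the Dawid–Skene model. The price is $\tilde O(M)$ additional mistakes, which is optimal up to logarithms.

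Two questions remain. One is whether the logarithmic factor of Theorem 2 can be reached in polynomial time. The other is whether, for $L>2$, wrong answers may be allowed to be non-uniform. We have not optimized the constants or tested the method on data.

## Appendix A. Proof of Theorem 6

We first show that a smoothed vote of guessers is strongly log-concave. We then bound the expected progress for two classes, reduce $L$ classes to two, and sum over the items. Throughout the appendices, $\varepsilon=\phi(\gamma)$.

### A.1 Log-concavity

**Lemma 8.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $\gamma\ge1$, $0\le v_i\le\beta=c_0/\sqrt\gamma$ and $\sum_iv_i^2\le\gamma$. Let $f$ be the density of $\sum_iv_ix_i+\zeta$, where the $x_i$ are uniform signs, $\zeta\sim N(0,1)$, and all are independent. Then $(\ln f)''\le-1/(4\gamma)$ on $\mathbb R$.*

*Proof.* Fix $t\in\mathbb R$, and tilt the law exponentially so that its mean is $t$. Under the tilted law the summands remain independent, $x_i$ has some mean $\mu_i$, and $\zeta$ is Gaussian with variance one.

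Let $p$ be the density of the centered tilted sum, and let $\chi$ be its characteristic function. Its variance is $s^2=1+\sum_is_i^2\in[1,2\gamma]$, where $s_i^2=v_i^2(1-\mu_i^2)$. Tilting adds an affine function to the log-density, so
$$(\ln f)''(t)=(\ln p)''(0)\le p''(0)/p(0).$$

Let $\chi_i$ be the characteristic function of $v_i(x_i-\mu_i)$. Then $|\chi_i(\xi)|^2=1-(1-\mu_i^2)\sin^2(v_i\xi)$. For $|\xi|\le1/\beta$, this identity and Taylor's formula give
$$|\chi_i(\xi)|\le e^{-s_i^2\xi^2/3},\qquad|\chi_i(\xi)-e^{-s_i^2\xi^2/2}|\le\beta s_i^2|\xi|^3.$$
Telescope the product and use $(1+s_i^2)/3\le1/2$. This yields
$$|\chi(\xi)-e^{-s^2\xi^2/2}|\le\beta s^2|\xi|^3e^{-s^2\xi^2/3}\qquad(|\xi|\le1/\beta).$$
For $|\xi|>1/\beta$, the left side is at most $2e^{-\xi^2/2}\le2(\beta\xi)^4e^{-\xi^2/2}$. Since $s\ge1$ and $\beta s\le1$, for $k\in\{0,2\}$ we get
$$\int|\xi|^k\,|\chi(\xi)-e^{-s^2\xi^2/2}|\,d\xi\le C(\beta s^{-k-2}+\beta^4)\le C\beta s^{-k-1}.$$
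By Fourier inversion,
$$p(0)=\frac{1+O(\beta)}{\sqrt{2\pi}\,s},\qquad p''(0)=-\frac{1+O(\beta)}{\sqrt{2\pi}\,s^3},$$
with absolute implied constants. For small $c_0$, the ratio $p''(0)/p(0)$ is at most $-1/(2s^2)\le-1/(4\gamma)$. ∎

### A.2 Two classes

For $u\ge0$ and $v>0$, define the direction
$$d_i=u_i-v_i+\frac1\gamma\Big(\frac{u_i^2}{v_i}-v_i\Big).\tag{1}$$

**Lemma 9.** *Let $K$ and $G$ be disjoint. Let $x_i=1$ on $K$, let the $x_i$ be independent uniform signs on $G$, and let $x_i=0$ elsewhere. Suppose $\gamma\ge8$, $v\in(0,\beta]^M$, $\|v_{K\cup G}\|^2\le\gamma$ and $u\ge0$. Put*
$$S=v\cdot x,\quad U=u\cdot x,\quad\rho=\mathbb E\phi(S),\quad g=\mathbb E[h(S)x],\quad n=\|u_{K\cup G}\|^2.$$

1. *For an independent $\zeta\sim N(0,1)$, $\ \mathbb P(S+\zeta\le0)\le\sqrt\gamma\,\rho$.*
2. *If $K=\emptyset$, then $g\cdot d\ge-2\rho$.*
3. *In general, $g\cdot d\ge2L\rho-C\gamma^3\big(\varepsilon+\mathbb P(U\le4L\gamma)+n\mathbf 1\{n>\gamma\}\big)$.*

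*Proof.* Let $f$ be the even density of Lemma 8 for the weights in $G$, and put $\mu=v(K)\ge0$. Then $\rho=\sqrt{2\pi}f(\mu)$. Since $f'(0)=0$, Lemma 8 gives
$$\kappa:=\frac{\mathbb Eh(S)}\rho=-\frac{f'(\mu)}{f(\mu)}\ge\frac\mu{4\gamma}\ge0.\tag{2}$$
It also gives $f(\mu+t)\le f(\mu)e^{-t^2/(8\gamma)}$ for $t\ge0$. Integrating over $t$ proves part 1.

Put $a=\sqrt{2\ln(1/\rho)}$. Under the probability measure with density $\phi(S)/\rho$, the variable $e^{S^2/2}$ has mean $1/\rho$. Jensen's inequality therefore gives
$$\mathbb E[|S|\phi(S)]\le a\rho,\qquad\kappa\le a.\tag{3}$$

*Step 1. For every $i$, $g_i\ge\kappa\,\mathbb E[x_i\phi(S)]$.*

This is an equality outside $G$. For $i\in G$, let $f_i$ be the density of Lemma 8 for $G\setminus\{i\}$. Put
$$a_\pm=\mathbb E[\phi(S)\mathbf 1\{x_i=\pm1\}],\qquad\kappa_\pm=-(f_i'/f_i)(\mu\pm v_i).$$
Then $g_i=a_+\kappa_+-a_-\kappa_-$ and $\kappa\rho=a_+\kappa_++a_-\kappa_-$, with $\rho=a_++a_-$. Hence
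$$g_i-\kappa(a_+-a_-)=2a_+a_-(\kappa_+-\kappa_-)/\rho.$$
This is nonnegative because $f_i$ is log-concave.

*Step 2. For $i\in G$, $\mathbb E[x_i\phi(S)]\ge-v_i(a+1)\rho$.*

Conditioning on the other coordinates gives
$$\mathbb E[x_i\phi(S)]=-\mathbb E\big[\phi(S)\tanh\big(v_i(S-v_ix_i)\big)\big].$$
Now use $|\tanh t|\le|t|$, $v_i\le1$ and (3).

*Step 3. $g\cdot v\le\rho(1+\kappa^2)$.*

Indeed, $g\cdot v=\mathbb E[S^2\phi(S)]=\rho+\sqrt{2\pi}f''(\mu)$, and log-concavity gives $f''\le(f')^2/f$.

*Step 4. Combining the bounds.*

By Cauchy–Schwarz, $\mu\sum_{i\in K}u_i^2/v_i\ge u(K)^2$. Together with (2), this gives $\kappa\sum_{i\in K}u_i^2/v_i\ge u(K)^2/(4\gamma)$. Steps 1–3 now yield
$$g\cdot d\ge\kappa\,\mathbb E[U\phi(S)]+\rho\,\frac{u(K)^2}{4\gamma^2}-\kappa\rho(a+1)\frac n\gamma-2\rho(1+\kappa^2).\tag{4}$$
If $K=\emptyset$, then $\kappa=0$, which proves part 2.

By Step 2, $\mathbb E[U\phi(S)]\ge-(a+1)\rho(n+\gamma)/2$. So (4) implies the crude bound
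$$g\cdot d-2L\rho\ge-C(n+\gamma)(a+1)^2e^{-a^2/2}.$$
The function $(a+1)^2e^{-a^2/2}$ is bounded, and it decreases for $a\ge1$. Put $r=4L\gamma$. The crude bound proves part 3 in three cases:

- $n>\gamma$;
- $n\le\gamma$ and $a\ge\gamma$;
- $n\le\gamma$ and $u(K)\le r$, since then $\mathbb P(U\le r)\ge1/2$.

In the remaining case, $n\le\gamma$, $\kappa\le a<\gamma$ and $u(K)>r$. Then (4) gives
$$g\cdot d\ge(4L^2-2)\rho+\kappa\,\mathbb E[(U-3\gamma-1)\phi(S)]\ge2L\rho-\gamma\,\mathbb E(r-U)_+.$$
Hoeffding's inequality gives $\mathbb P(U\le-t)\le e^{-t^2/(2\gamma)}$. Therefore
$$\mathbb E(r-U)_+\le(r+\gamma^{3/2})\,\mathbb P(U\le r)+\int_{\gamma^{3/2}}^\infty e^{-t^2/(2\gamma)}dt.$$
The integral is at most $\varepsilon$, which completes part 3. ∎

### A.3 Several classes

**Lemma 10.** *Consider one item with label $y$ and worker set $T$. Let $v\in(0,\beta]^M$ satisfy $\|v_T\|^2\le\gamma$. Then $\mathbb P(\hat y\ne y)\le2L\sqrt\gamma\,\mathbb EY$. Moreover, for every $u\ge0$,*
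$$\mathbb E[\Delta\cdot d]\ge2\,\mathbb EY-C\gamma^3\bar\lambda(u),\tag{5}$$
*where*
$$\bar\lambda(u)=\varepsilon+\sum_{l\ne y}\mathbb P(U_l(u)\le4L\gamma)+\|u_T\|^2\mathbf 1\{\|u_T\|^2>\gamma/2\}.$$

*Proof.* Put $x_i^{kl}=\mathbf 1\{Z_i=k\}-\mathbf 1\{Z_i=l\}$. Then
$$\Delta=\sum_{k<l}A_{kl}\,h(v\cdot x^{kl})\,x^{kl},$$
and each summand is symmetric in $k$ and $l$. Define
$$\rho_{kl}=\mathbb E[A_{kl}\phi(S_k-S_l)],\qquad\rho_*=\sum_{l\ne y}\rho_{yl}.$$

Let $\mathcal G_{kl}$ be generated by the set of workers who answer $k$ or $l$, all the other answers, $\zeta_k+\zeta_l$, and the other $\zeta_{k'}$. It determines $\tilde S_k+\tilde S_l$, the other scores, and hence $A_{kl}$.

Given $\mathcal G_{kl}$, the variable $\zeta_k-\zeta_l$ is an independent standard normal. The vector $x^{kl}$ is distributed as in Lemma 9. There $K$ is the set of knowers if $k=y$, and $K=\emptyset$ if $y\notin\{k,l\}$.

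In particular, $\tilde S_y-\tilde S_l$ has conditional density $f(\cdot-\mu)$, with $\mu\ge0$ and $f$ even and unimodal. So $f(t-\mu)\ge f(-t-\mu)$ for $t\ge0$. The continuous joint density $p$ of $\tilde S$ thus has the following property:

(∗) If $s_y\le s_l$, exchanging the coordinates $y$ and $l$ does not decrease $p(s)$.

*The mistake probability.* Exchange $y$ with the class ranked just above it. By (∗), the probability that $\tilde S_y$ has rank $r$ is nonincreasing in $r$.

If $y$ has rank two and $l$ has rank one, then $A_{yl}=1$ and $\tilde S_y\le\tilde S_l$. By Lemma 9(1), this event has probability at most $\sqrt\gamma\rho_{yl}$. So $y$ fails to have rank one with probability at most $(L-1)\sqrt\gamma\rho_*$.

Given $\hat y\ne y$, the class $y$ fails to have rank one with probability at least $1/2$. Since $\rho_*\le\mathbb EY$, the first claim follows.

*The progress bound.* The number $\rho_{kl}/\sqrt{2\pi}$ is the integral of $p$ over
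$$\{s:\ s_k=s_l\ge s_{k'}\text{ for all }k'\},$$
parametrized by the common value and the other coordinates. For $k,l\ne y$, exchanging $y$ and $k$ and using (∗) gives $\rho_{kl}\le\rho_{yl}$. Likewise $\rho_{kl}\le\rho_{yk}$.

The sum of $\rho_{kl}$ over pairs of wrong classes is therefore at most $(L-2)\rho_*/2$. Hence $\mathbb EY\le L\rho_*/2$.

Apply Lemma 9(3) conditionally to the pairs containing $y$, and Lemma 9(2) to the other pairs. This gives
$$\mathbb E[\Delta\cdot d]\ge2L\rho_*-(L-2)\rho_*-C\gamma^3\bar\lambda(u),$$
which implies (5). ∎

### A.4 Summing over the items

Part 1 of Theorem 6 is trivial when step 2 of the algorithm is used, because then $Y_j=1$. Otherwise it follows from Lemma 10.

For part 2, first suppose that $u\in[\tau,\beta]^M$. Inequality (5) also holds when step 2 is used. In that case $\|v_T\|^2>\gamma$ and
$$\Delta\cdot d\ge\Big(\frac12+\frac1\gamma\Big)\big(\|v_T\|^2-\|u_T\|^2\big).$$
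If $\|u_T\|^2\le\gamma/2$, this is at least $\gamma/4\ge2$. Otherwise it is at least $2-2\|u_T\|^2$.

Define the potential $\Phi(v)=\sum_i\psi_i(v_i)$, where
$$\psi_i(t)=\frac{(t-u_i)^2}2+\frac1\gamma\Big(\frac{t^2-u_i^2}2-u_i^2\ln\frac t{u_i}\Big).$$
Then $\nabla\Phi=-d$, with $d$ as in (1). Each $\psi_i$ is convex with minimum zero at $u_i$, so clipping does not increase $\Phi$.

Since $h^2\le\phi$ and $|h|\le1$, we have $\Delta_i^2\le LY_j$ and $|\Delta_i|\le L$. Thus the unclipped weights remain at least $\tau/2$. On that range, $\psi_i''\le2+4u_i^2/(\gamma\tau^2)$. The vector $\Delta$ is supported on $T_j$. By Taylor's formula and $\eta=\tau^2/(2L)$, the increase of $\Phi$ at item $j$ is at most
$$-\eta\,\Delta\cdot d+\eta Y_j\Big(\frac{\beta^2}2+\frac{\|u_{T_j}\|^2}\gamma\Big)\le-\eta\,\Delta\cdot d+\eta Y_j+C\eta\bar\lambda_j(u).$$
Initially $\Phi\le\frac12\|u\|^2\ln(em)$. Take expectations, use (5), and sum over $j$:
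$$\mathbb E\sum_jY_j\le\frac{L\|u\|^2\ln(em)}{\tau^2}+C\gamma^3\sum_j\bar\lambda_j(u).\tag{6}$$

For general $u\in[0,\beta]^M$, apply (6) to $u'$ with $u_i'=u_i\vee\tau$. We have
$$\|u'\|^2/\tau^2\le M+C\gamma m\|u\|^2,\qquad\|u'_{T_j}\|^2\le\|u_{T_j}\|^2+1.$$
Also $u'-u\ge0$ and $\|(u'-u)_{T_j}\|\le1$. By Hoeffding's inequality, $U_{jl}(u')\ge U_{jl}(u)-\gamma$ except with probability $\varepsilon$. Hence $\bar\lambda_j(u')\le C\lambda_j(u)$, and part 2 follows. ∎

## Appendix B. Proofs of Theorems 1, 7 and 2

### B.1 Preparation

If $V$ is a sum of independent $[0,1]$-valued variables, the standard Chernoff bounds give
$$\mathbb P(V\le\mathbb EV/2)\le e^{-\mathbb EV/8},\qquad\mathbb Ee^V\le e^{2\mathbb EV}.\tag{7}$$

**Lemma 11.** *Let $b\ge1$. Let $X_j\in[0,1]$ and $W_j\in[0,b]$ be adapted, with $\mathbb E[X_j\mid\text{past}]\le\mathbb E[W_j\mid\text{past}]$. Then*
$$\mathbb E\exp\Big(\frac1{5b}\sum_j(X_j-2W_j)\Big)\le1.$$

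*Proof.* Put $t=(X_j-2W_j)/(5b)$. Then $|t|\le1$, so $e^t\le1+t+t^2$. Also $t^2\le(X_j+4bW_j)/(25b^2)$. Hence $\mathbb E[e^t\mid\text{past}]\le1$. ∎

The next three lemmas assume Condition (A). Put $\alpha'=\alpha/(L-1)$ and $B=8/\alpha'$. Fix $j$ and $l\ne y_j$, and write $U_{jl}(u)=u\cdot x$. The $x_i\in\{-1,0,1\}$ are independent, with
$$\mathbb P(x_i\ne0)\le q,\qquad\mathbb P(x_i=1)\ge\mathbb P(x_i=-1)\ge\alpha'q.$$

Take weights attaining OPT, and let $u^*$ be the vector of their absolute values. Taking absolute values does not increase $\mathbb P(u\cdot x\le0)$. Indeed, the contribution of the knowers can only grow, and that of the guessers keeps its law. A nonpositive gap causes an error with probability at least $1/2$. Hence
$$\frac1N\sum_j\sum_{l\ne y_j}\mathbb P\big(U_{jl}(u^*)\le0\big)\le2L\cdot\mathrm{OPT}.\tag{8}$$

**Lemma 12 (Deleting the largest weights).** *Let $k\ge1$ be an integer. Obtain $u$ from $u^*$ by setting its $M\wedge k\lceil1/q\rceil$ largest entries to zero. Then*
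$$\mathbb P(u\cdot x\le k\|u\|_\infty)\le e^{Ck}\,\mathbb P(u^*\cdot x\le0).$$

*Proof.* We have $\mathbb P(x_i=1)\le q(1-\alpha')$, so $\mathbb P(x_i\ne1)\ge e^{-q/\alpha'}$. Thus, with probability at least $e^{-2k/\alpha'}$, no deleted worker has $x_i=1$. This settles the case in which all workers are deleted.

Otherwise, split the deleted workers into $k$ blocks of size $\lceil1/q\rceil$. Given the event above, each block independently contains a worker with $x_i=-1$, with probability at least $1-e^{-\alpha'}$. So with probability at least $e^{-Ck}$, the deleted workers contribute at most $-k\|u\|_\infty$ to $u^*\cdot x$. Their contribution is independent of $u\cdot x$. ∎

**Lemma 13 (Moving the threshold).** *Let $\gamma\ge1$, $u\ge0$ and $s>0$ satisfy $q\sum_i(u_i\wedge s)^2=B\gamma^2s^2$. For all $a\in\mathbb R$ and $r\ge1$,*
$$\mathbb P(u\cdot x\le a+rs)\le e^{Cr}\big(\mathbb P(u\cdot x\le a)+\varepsilon\big).$$

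*Proof.* The claim is trivial for $r>\gamma^2$. So let $\theta=r/\gamma^2\le1$, and put $b_i=(u_i\wedge s)/s$. Change each $x_i=1$ to $-1$ independently with probability $\theta b_i$. Call the resulting law $\mathbb P'$.

The variable $V=\sum_ib_i^2\mathbf 1\{x_i=1\}$ has mean at least $8\gamma^2$. By (7), $V>4\gamma^2$ except with probability $\varepsilon$. Given such an $x$, the sum of $b_i$ over the changed coordinates has mean $\theta V>4r$. By (7), it exceeds $2r$ with probability at least $1/3$. In that event $u\cdot x$ drops by more than $rs$. Hence
$$\mathbb P(u\cdot x\le a+rs)\le\varepsilon+3\,\mathbb P'(u\cdot x\le a).$$

The likelihood ratio is $d\mathbb P'/d\mathbb P=\prod_i(1+\xi_i)$. Here $\mathbb E\xi_i=0$, $|\xi_i|\le\theta b_i/\alpha'$, and $\xi_i=0$ when $x_i=0$. Take $p=2/\theta$. Then $|p\xi_i|\le2/\alpha'$, so
$$\mathbb E(1+\xi_i)^p\le\mathbb Ee^{p\xi_i}\le1+Cqb_i^2.$$
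The $p$-th moment of the likelihood ratio is therefore at most $e^{C\gamma^2}$. By Hölder's inequality, every event $E$ satisfies
$$\mathbb P'(E)\le e^{Cr}\,\mathbb P(E)^{1-\theta/2}\le e^{Cr}\varepsilon^{-\theta/2}(\mathbb P(E)+\varepsilon).$$
Finally, $\varepsilon^{-\theta/2}=e^{r/4}$. ∎

**Lemma 14 (Replacing labels at random).** *Let $u\ge0$, $\gamma^2\ge2$ and $\delta=\gamma^{-2}$. Let $x^\delta$ be computed from $Z^\delta$ as $x$ is from $Z$. Then*
$$\mathbb P(u\cdot x^\delta\le\|u\|_\infty)\le C\big(\mathbb P(u\cdot x\le8B\|u\|_\infty)+\varepsilon\big).$$

*Proof.* If $q\,|\mathrm{supp}\,u|\ge B\gamma^2$, choose $s$ as in Lemma 13, which is possible by continuity, and put $b_i=(u_i\wedge s)/s$. Otherwise put $b_i=\mathbf 1\{u_i>0\}$. In both cases define
$$H=\{i:b_i=1\},\qquad E=\Big\{\sum_{i\in T_j}b_i^2\le3B\gamma^2\Big\}.$$
By (7), $\mathbb P(E^c)\le\varepsilon$.

Replacement multiplies the probability of each nonzero label by at most $1+\delta/\alpha'$, and it does not change $T_j$. On $E$ we have $|T_j\cap H|\le3B\gamma^2$. So undoing the replacement on $H$ costs a likelihood ratio of at most $e^{3B/\alpha'}$. It remains to bound the probability that $E$ holds and
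$$u_H\cdot x+u_{H^c}\cdot x^\delta\le\|u\|_\infty.$$

The left side equals
$$(1-\delta)\,u\cdot x+\delta\,u_H\cdot x+\xi,\qquad\xi=u_{H^c}\cdot\big(x^\delta-(1-\delta)x\big).$$
On $E$ we have $\delta\,u_H\cdot x\ge-3B\|u\|_\infty$. So the event in question implies $u\cdot x\le8B\|u\|_\infty+2|\xi|$. In the second case $\xi=0$, and we are done.

In the first case, condition on a value of $Z_j$ for which $E$ holds. Then $\xi/s$ is a sum of independent centered variables bounded by $2$, with total variance at most $4\delta\cdot3B\gamma^2=12B$. For any fixed $\lambda>0$, it follows that
$$\mathbb E[e^{\pm\lambda\xi/s}\mid Z_j]\le\exp(12B\lambda^2e^{2\lambda}).$$
Split according to $r-1\le|\xi|/s<r$. The probability is then at most
$$C_\lambda\sum_{r\ge1}e^{-\lambda r}\,\mathbb P\big(u\cdot x\le8B\|u\|_\infty+2rs\big).$$
Apply Lemma 13, and take $\lambda$ to be a sufficiently large constant. ∎

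### B.2 Proof of Theorem 1

We may assume $M\le N$, since otherwise the bound exceeds one. Put $\omega'=\omega\vee N^{-2}$ and
$$\gamma^2=64\vee\lceil2\ln(1/\omega')\rceil.$$
CWMV makes a pass at this level, and $\varepsilon\le\omega'$.

*Step 1. A comparator with a margin.* Put $c_1=(6B)^{-1/2}$ and $r=\lceil5L\gamma/(c_1\beta)\rceil$, so that $r\le C\gamma^{3/2}$. Let $u$ be given by Lemma 12 with $k=r$. Put
$$t=\|u\|_\infty\vee\frac{\sqrt q\,\|u\|}{\sqrt B\,\gamma},$$
or $t=1$ if $u=0$. For all $j$ and $l\ne y_j$,
$$\mathbb P(U_{jl}(u)\le rt)\le e^{Cr}\big(\mathbb P(U_{jl}(u^*)\le0)+\varepsilon\big).\tag{9}$$
If $u=0$ or $t=\|u\|_\infty$, this follows from Lemma 12. Otherwise apply Lemma 13 with $s=t$ and $a=0$, and then Lemma 12.

Let $\bar u=c_1\beta u/t$. Then $\bar u\in[0,\beta]^M$ and $\|\bar u\|^2\le M\wedge(\gamma/q)$. Moreover, $U_{jl}(\bar u)\le5L\gamma$ implies $U_{jl}(u)\le rt$.

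The variable $V=\|u_{T_j}\|^2/t^2$ is a sum of independent $[0,1]$-valued variables, with mean at most $B\gamma^2$. We have $\|\bar u_{T_j}\|^2\le V$, and $\|\bar u_{T_j}\|^2>\gamma/4$ implies $V>6B\gamma^2$. By (7) and $V\le e^{V/2}$,
$$\mathbb E[V\mathbf 1\{V>6B\gamma^2\}]\le e^{-3B\gamma^2}\,\mathbb Ee^V\le\varepsilon.$$
Average over the sets $T_j$ and $K_j$, and use (8) and (9). This gives
$$\frac1N\sum_j\mathbb E\lambda_j(\bar u)\le e^{C\gamma^{3/2}}\omega'.$$

*Step 2. The pass at level $\gamma$.* By (7),
$$\mathbb Em\le1+\ln\sum_j\mathbb Ee^{|T_j|}\le\ln(eN)+2qM.$$
Hence $\|\bar u\|^2\,\mathbb Em\le CM\ln(eN)$. Also $m\le N$ and $\gamma^2\le C\ln(eN)$. Apply Theorem 6(2) given all the $T_j$ and $K_j$, and then average:
$$\frac{\sqrt\gamma}N\,\mathbb E\sum_jY_j\le e^{C\gamma^{3/2}}\omega'+\frac{CM\ln^4(eN)}N.\tag{10}$$
If $\omega\ge N^{-2}$, the first term is at most $\omega\exp(C\ln^{3/4}(e/\omega))$. Otherwise it is at most $C/N$.

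*Step 3. Selecting the pass.* For each level $\gamma'$, let $X_j$ indicate a mistake and put $W_j=2L\sqrt{\gamma'}\,Y_j$. Let $\gamma_{\max}$ be the largest level. Then $W_j\le b:=L^3\sqrt{\gamma_{\max}}$. By Theorem 6(1), Lemma 11 and Jensen's inequality,
$$\mathbb E\max_{\gamma'}\sum_j(X_j-2W_j)\le5b\ln(\text{number of passes})\le C\ln(eN).$$
CWMV selects the pass that minimizes $\sum_jW_j$. Its mean error rate is therefore at most $4L$ times the left side of (10), plus $C\ln(eN)/N$. ∎

### B.3 Proof of Theorem 7

It suffices to treat the knower–guesser model. We first show that every monotone rule satisfies
$$\mathbb P(f(Z_j)\ne y_j)\le5\,\mathbb ED_j(f,\delta)/\delta.\tag{11}$$

Put $p_l=\mathbb P(f(Z_j)=l)$. Suppose $f(Z_j)=l$ for a class $l\ne y_j$. Exchanging the guesses $l$ and $y_j$ makes $y_j$ the unique winner, and the exchange preserves the law of the guesses. So $p_l\le p_{y_j}$, and hence $p_l\le1/2$.

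Given $Z_j^\delta$, draw independent copies $Z'$ and $Z''$ from the conditional law of $Z_j$. Then
$$\mathbb P(f(Z')\ne f(Z''))\le2\,\mathbb ED_j.$$
The guesses in $Z''$ are obtained from those in $Z'$ by resampling each one with probability $1-(1-\delta)^2\ge\delta$. On functions of mean zero, this noise operator has norm at most $1-\delta$ (O'Donnell, 2014, Chapter 8). Therefore
$$\mathbb P(f(Z')=l,\ f(Z'')\ne l)\ge\delta p_l(1-p_l)\ge\delta p_l/2.$$
Summing over $l\ne y_j$ gives $\sum_{l\ne y_j}p_l\le4\,\mathbb ED_j/\delta$. Since $\mathbb P(f(Z_j)=\bot)\le\mathbb ED_j$, inequality (11) follows.

Now apply Lemma 11 with $W_j=5nD_j(f,1/n)$ and $b=5n$. By Markov's inequality and a union bound, the following holds with probability at least $1-1/N$. For all $(f,n)\in\mathcal F\times[N]$, the rule $f$ makes at most $25n\big(\sum_jD_j(f,1/n)+\Lambda\big)$ mistakes.

The pair $(\hat f,\hat n)$ minimizes this quantity. Also
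$$\frac1N\sum_j\mathbb ED_j(f,\delta)\le R(f)+R_\delta(f).$$
The exceptional event adds at most $1/N\le n\Lambda/N$ to the mean error rate. This proves the theorem for $n\le N$. For $n>N$, the bound exceeds one. ∎

### B.4 Proof of Theorem 2

Assume $M\le N$. Put $\omega=\mathrm{OPT}\vee N^{-1}$ and $n=\gamma^2=\lceil2\ln(e/\omega)\rceil$. Let $u$ be given by Lemma 12 with $k=\lceil8B\rceil$. If $u=0$, then Lemma 12 and (8) give $\mathrm{OPT}\ge c$, and there is nothing to prove.

Otherwise, round the entries of $u$ down to multiples of $\|u\|_\infty/M$. After rescaling, this defines a rule $f\in\mathcal F$. Rounding changes each gap by at most $\|u\|_\infty$. So $f$ is correct whenever all gaps of $u$ exceed $\|u\|_\infty$. Lemmas 12 and 14, together with (8), give
$$R(f)+R_{1/n}(f)\le C(\mathrm{OPT}+\varepsilon)\le C\omega.$$
Since $\Lambda\le CM\ln(eN)$, Theorem 7 completes the proof. ∎

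## Appendix C. Proofs of the lower bounds

Here labels are in $\{\pm1\}$, and $x_{ij}=y_jZ_{ij}$.

### C.1 Proof of Theorem 3

Put
$$\pi=\frac1{400\ln N},\qquad b^2=\frac{8\ln N}{\pi M}\le\frac14,\qquad n=N\wedge\lfloor b^{-2}\rfloor.$$
Draw the labels uniformly, and make each worker an expert independently with probability $\pi$. On items $j\le n$, experts have accuracy $(1+b)/2$ and the others have accuracy $1/2$. On the remaining items, everybody has accuracy $3/4$.

Let $E$ be the event that there are at least $\pi M/2$ experts. By (7), $\mathbb P(E^c)\le1/8$. On $E$, Hoeffding's inequality for the majority vote of the experts gives
$$\mathrm{OPT}\le e^{-\pi Mb^2/4}=N^{-2}.$$

Fix $j\le n$, and reveal all the other labels and columns. The workers are then independently experts with posterior probabilities
$$\pi_i=\frac{\pi R_i}{1-\pi+\pi R_i},\qquad R_i=\prod_{j'\le n,\ j'\ne j}(1+bx_{ij'}).$$
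Let $\mathbb E_0$ denote expectation under uniform signs. Then
$$\mathbb E\pi_i^2=\mathbb E_0\frac{\pi^2R_i^2}{1-\pi+\pi R_i}\le2\pi^2(1+b^2)^n\le2e\pi^2.$$

Given the revealed data and $y_j$, the $Z_{ij}$ are independent with means $y_jb\pi_i$. Their Kullback–Leibler divergence from the uniform law is at most $b^2\sum_i\pi_i^2$. The mean of this quantity is at most $2eMb^2\pi^2=e/25$.

By Pinsker's and Jensen's inequalities, the laws under $y_j=1$ and $y_j=-1$ have mean total variation distance at most $\sqrt{2e/25}<1/2$. So every estimator errs on item $j$ with probability at least $1/4$. It errs on item $j$ while $E$ holds with probability at least $1/8$.

Hence some labels and some expert set satisfying $E$ force at least $n/8$ expected mistakes. Finally, $n\ge N\wedge\big(M/(6400\ln^2N)\big)$. ∎

### C.2 Proof of Proposition 5

Split the workers into groups $G_1$ and $G_2$ of size $n=M/2$, and put $\nu=1/(24\sqrt n)$. Call $\lfloor\nu N\rfloor$ of the items rare and the others common. Workers in $G_1$ have accuracy $3/4$ on common items and $1/2$ on rare items. For $G_2$ the accuracies are reversed. By Hoeffding's inequality, majority voting errs on each item with probability at most $e^{-M/32}$.

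By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$.

1. On every common item, majority voting is correct and $\sum_{i\in G_1}x_{ij}\ge n/4$.
2. For every worker, the average of $x_{ij}$ over the common items is within $\nu$ of its mean.

Suppose the current predictions are correct on all common items. The new IWMV weights $v_i=\frac1N\sum_jZ_{ij}\hat y_j$ are then within $3\nu$ of $1/2$ on $G_1$, and within $3\nu$ of $0$ on $G_2$. So for every item,
$$\Big|\sum_iv_ix_{ij}-\frac12\sum_{i\in G_1}x_{ij}\Big|\le6\nu n=\frac{\sqrt n}4.$$
The next predictions are thus again correct on all common items. They are wrong on every rare item with $\sum_{i\in G_1}x_{ij}\le-\sqrt n$. By induction, this holds after every update.

By the central limit theorem, a rare item satisfies this inequality with probability greater than $0.15$ when $n$ is large. The mean error rate is therefore at least $c\nu$. ∎
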